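# Networks of Smooth Automated Market Makers Need No Consensus If Trades May Be Split and Rounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Payments can be processed without consensus. Automated market makers (AMMs) appear to be different, because each trade sets the price for the next. We show that, with real-valued assets, consensus can be avoided here too, provided a trade may be executed in two pieces and amounts may be rounded by $\varepsilon$. Our deterministic protocol runs any network with Lipschitz quotes and spending rules, including networks of smooth convex AMMs with bounded asset supply. It works asynchronously when fewer than a third of the processes are Byzantine, and it is wait-free in read/write memory. For a fixed network, number of processes and block size, each block of trades takes $O(\log(1/\varepsilon))$ rounds, however long the history. In message passing, even with one fee-free pool and one crash, deterministic protocols need rounding, need splitting when $\varepsilon$ is small, and need $\Omega(\log(1/\varepsilon))$ rounds.

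## 1 Introduction

Much of decentralized finance runs on *automated market makers* (AMMs), contracts that hold reserves of several assets and quote prices by formula. Engel and Herlihy [11] described how AMMs compose into networks, where one trade passes through several pools, and they proposed studying these networks as distributed systems. Their model relies on a blockchain to put all trades in one order. Doing so requires consensus, which no deterministic asynchronous protocol can reach if even one process may crash [13]. Payments are known to need no consensus [15], but systems that exploit this fact still use consensus for shared contracts such as AMMs [5].

A small example shows why. A constant-product pool $xy=1$ starts in state $(1,1)$. Alice and Bob concurrently sell one unit of $X$ each. Whoever goes first receives $1/2$ unit of $Y$, and the other receives $1/6$. The payouts thus name a winner.

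Suppose instead that a fraction $t$ of Alice's trade is executed before Bob's, and the rest after. Bob receives $1/((1+t)(2+t))$, and Alice receives $2/3$ minus that amount. A continuous path now joins the two outcomes. To learn the payouts approximately, it suffices to agree on $t$ approximately, and approximate agreement can be solved asynchronously [10].

Can an entire exchange run this way, forever? An error in one trade changes the prices seen by later trades. It spreads from pool to pool and may be amplified at each step. Nobody ever knows the exact reserves, and yet no pool may overpay.

We prove three results.

- Every network with Lipschitz quotes and spending rules can be run deterministically without consensus (Theorem 1). The outcome is explained by one sequential execution of the whole network. In it, each trade has at most two pieces, each piece crosses its route atomically, and amounts are rounded by at most $\varepsilon$, with outputs always rounded down. For blocks of bounded size, latency is logarithmic in $1/\varepsilon$ and independent of the history.
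- For deterministic message-passing protocols, both relaxations are necessary when $\varepsilon$ is small, and the number of rounds is optimal up to a constant factor as $\varepsilon\to0$ (Theorems 2 and 3). These bounds hold already for one fee-free pool.
- For deterministic contracts with bounded payouts, continuity can be dropped in the message-passing model at the price of a weaker guarantee: confirmed amounts approximate an average over sequential executions (Theorem 4).

Section 2 gives the model and Section 3 the correctness condition. Section 4 builds the communication structure used by the protocol in Section 5. Section 6 proves the lower bounds, and Section 7 treats discontinuous contracts. Section 8 discusses earlier work, and Section 9 lists open problems.

## 2 Model

Vectors are written in bold, $\|\cdot\|$ is the maximum norm, and $z_+=\max(z,0)$. Inequalities, $(\cdot)_+$ and subtraction of a scalar apply to vectors coordinate by coordinate. As in [11], amounts are real numbers and arithmetic is exact.

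### 2.1 Markets

The *state* $\mathbf x\in\mathbb R^d$ of a network lists every reserve of every pool. A *swap* has an input reserve, an output reserve, and a *quote* $F(\mathbf x,a)\ge0$, defined for $a\ge0$, with $F(\mathbf x,0)=0$.

A *trade* consists of a *wallet* and a finite nonempty list of *hops*. The wallet $\mathbf w$ is a nonnegative vector of asset amounts, whose entries initially sum to at most a constant $S\ge1$. Each hop names a swap and a *spending rule* $I(\mathbf x,\mathbf w)$, whose value lies between zero and the wallet's holding of the input asset. An exact hop moves $a=I(\mathbf x,\mathbf w)$ from the wallet to the input reserve, and moves $b=F(\mathbf x,a)$ from the output reserve to the wallet.

A *fixed* rule spends a constant fraction of the holding. Fixed rules express sequential composition and fixed-split parallel composition [11]. Other rules can express limit prices, by spending only until the pool's price reaches a given level.

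A *market* is an initial state together with a menu of swaps and rules. It is *$L$-Lipschitz*, for $L\ge1$, if all its quotes and rules are $L$-Lipschitz in the maximum norm. All-or-nothing orders are discontinuous, and are excluded until Section 7.

Call an AMM *regular* if it is given by a $C^2$ function $A$ on the open positive orthant, with positive partial derivatives, whose sets $\{A\ge c\}$ for $c\ge0$ are strictly convex and closed in Euclidean space. These are the conditions of [11], with slightly stronger requirements on derivatives. The pool starts with $A\ge0$. With fee $\gamma\in[0,1)$, its quote from reserve $i$ to reserve $j$ is defined by
$$A\big(\mathbf x+(1-\gamma)a\,\mathbf e_i-F(\mathbf x,a)\,\mathbf e_j\big)=A(\mathbf x).$$
Let $\mathcal K=\{\mathbf x: A(\mathbf x)\ge0,\ \|\mathbf x\|\le S\}$.

**Lemma 1.** *On $\mathcal K\times[0,S]$, the quote of a regular AMM agrees with a globally defined quote that, for some $L$, is $L$-Lipschitz and satisfies*
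$$|F(\mathbf x,a)-F(\mathbf x',a')|\le L|a-a'|+La\|\mathbf x-\mathbf x'\|.\tag{1}$$

*Proof.* The function $b\mapsto A(\mathbf x+(1-\gamma)a\mathbf e_i-b\mathbf e_j)$ is strictly decreasing and starts at or above $A(\mathbf x)$. It falls below $A(\mathbf x)$ for some $b<x_j$, since otherwise a closed upper contour set would contain a point with a zero coordinate. So $F$ is well defined, and it is $C^2$ by the implicit function theorem.

The set $\mathcal K\times[0,S]$ is compact and convex, so the first and second derivatives of $F$ are bounded there. Since $F(\mathbf x,0)=0$, its gradient in $\mathbf x$ is $O(a)$. This gives both bounds on that set. Extend $F$ by replacing $\mathbf x$ with its Euclidean projection onto $\mathcal K$, and $a$ with $\min(a,S)$. Both bounds persist after enlarging $L$. ∎

We always use these extended quotes. Lemma 2 shows that the extension has no effect on funded trades.

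### 2.2 System Model

There are $n\ge2$ asynchronous processes. Each submits trades in numbered *blocks*, and $(j,k)$ denotes the $k$-th block of process $j$. A process *confirms* a trade by irrevocably announcing amounts that its trader may collect.

In the *message-passing model*, channels are reliable and authenticated, and up to $f\ge1$ processes are Byzantine, where $n>3f$. A protocol is *live* if every correct process eventually confirms every trade submitted by a correct process.

In the *shared-memory model*, processes use atomic read/write registers, and any number may crash. A process confirms its own block before submitting another. A protocol is *wait-free* if this always takes finitely many of that process's own steps.

## 3 Definitions

### 3.1 Correctness

Informally, we require that everything be explained by a single copy of the network serving one request at a time. This explanation must respect real time, and no trader may collect more than it awards.

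A *piece* of size $t$ of a trade runs all the trade's hops without interruption, starting from $t$ times the trade's wallet. The piece is *$\varepsilon$-rounded* if each hop, starting from $(\mathbf x,\mathbf w)$, moves amounts $a$ and $b$ with
$$|a-I(\mathbf x,\mathbf w)|\le\varepsilon,\qquad (F(\mathbf x,a)-\varepsilon)_+\le b\le F(\mathbf x,a).$$
We also require that $a$ lie between zero and the wallet's holding, and that $a=I(\mathbf x,\mathbf w)$ when the rule is fixed. Assets are conserved exactly, and the pool keeps whatever is rounded off.

**Definition.** A protocol is *$(p,\varepsilon)$-linearizable* if every execution has a *witness*: a sequence of $\varepsilon$-rounded pieces of submitted trades, run from the initial state, with the following properties.

- **Pieces.** Each trade that appears has at most $p$ pieces, whose sizes are positive and sum to one. Its *payout* $\mathbf u$ is the sum of their final wallets.
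- **Payout.** If a correct process confirms a trade with amounts $\hat{\mathbf u}$, then the trade appears and $\mathbf u-\varepsilon\le\hat{\mathbf u}\le\mathbf u$.
- **Order.** If a correct process confirms $\tau$ before $\tau'$ is submitted, then every piece of $\tau$ precedes every piece of $\tau'$.

The case $(1,0)$ is ordinary linearizability [17].

Trades are *funded* if each wallet is paid in before submission, out of assets initially held outside the pools and payouts already confirmed. Such payments can themselves be made without consensus [15].

**Lemma 2.** *Suppose all pools are regular, the total supply of assets is at most $S$, and trades are funded. In any witness, every hop uses the pool's unextended quote, reserves stay positive, and no pool's function $A$ ever decreases.*

*Proof.* Take a prefix of the witness. Among the trades begun in it, let $\tau$ be the last to be submitted. All these trades were funded from initial holdings and from payouts confirmed before $\tau$ was submitted. By Order, the trades so confirmed are complete within the prefix. By Payout, they were confirmed for no more than they received. Conservation then shows that the reserves and the open wallet together hold at most $S$.

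Now use induction on hops. If the pool is in $\mathcal K$, then $a\le S$ and the unextended quote applies. Since $b\le F(\mathbf x,a)$, reserves stay positive and $A$ does not decrease, so the pool remains in $\mathcal K$. ∎

### 3.2 Sensitivity

A *run* of a list of trades starts from some state and executes one piece of each trade, in order, with given sizes in $[0,1]$. Every hop of a run uses
$$a=I(\mathbf x,\mathbf w),\qquad b=(F(\mathbf x,a)-\varepsilon/2)_+.\tag{2}$$
A piece of size zero does nothing.

We call $\Lambda\ge1$ a *sensitivity bound* if the following holds for the trades of any $2n$ or fewer blocks. Whenever two runs have initial states and piece sizes within $\eta$ of each other, their reserves, wallets and hop inputs stay within $\Lambda\eta$ of each other at every step.

**Lemma 3.** *Consider an $L$-Lipschitz market.*

1. *If each block has at most $h$ hops, one can take $\Lambda=S(3L^2)^{2nh}$.*
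2. *Suppose quotes satisfy (1), rules are fixed, each trade has at most $h$ hops, and the wallets in a block total at most $W/(2n)$. One can take $\Lambda=C\exp(CW)$, with $C$ depending only on $L,h,S$, however many trades a block contains.*

*Proof.* For part 1, suppose reserves and wallets differ by at most $\zeta$ before a hop. The inputs differ by at most $L\zeta$ and the outputs by at most $L^2\zeta$, so afterward the difference is at most $3L^2\zeta$. Each new piece starts with wallets differing by at most $S\eta$. There are at most $2nh$ hops.

For part 2, consider a trade whose wallet totals $m$. Since $b\le La$, the wallet never totals more than $(1+L)^hm$. Let $\xi$ and $\omega$ be the distances between the two runs' reserves and wallets, respectively. By (1), a hop increases each by at most $C_0(\omega+m\xi)$, where $C_0=(1+L)^{h+1}$. It therefore multiplies $\omega+m\xi$ by at most $1+C_0(1+S)$.

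At the start of the piece, $\omega+m\xi\le m(\eta+\xi)$. So the piece multiplies $\eta+\xi$ by at most $1+C_1m$, where $C_1=hC_0(1+C_0(1+S))^h$. Over the whole run, $\eta+\xi\le2\eta\exp(C_1W)$. The bound on $\omega+m\xi$ then controls wallets and inputs. ∎

## 4 Round Graphs

Apart from blocks, processes will communicate only a record of who has heard from whom. A *round graph* has layers $V_0,V_1,\ldots$, called *rounds*, each with at most $n$ vertices. Round zero is a single root. Every vertex $v\in V_r$ with $r\ge1$ has a nonempty set of parents $P(v)\subseteq V_{r-1}$.

Each vertex also carries nonnegative integers $c_1(v),\ldots,c_n(v)$. It *counts* block $(j,k)$ if $k\le c_j(v)$. We require three properties.

- The root counts nothing, and a vertex counts every block that its parents count.
- A correct process that holds a vertex also holds its ancestors and the blocks it counts.
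- For $v,v'$ in the same round, the uniform distributions on $P(v)$ and $P(v')$ have total variation distance at most $\theta<1$.

A block is *public by round $r$* if every vertex in round $r$ or later counts it.

For message passing, we use the graph construction familiar from [18]. It relies on Bracha's deterministic reliable broadcast [6], which guarantees two things when $n>3f$. A correct sender's message is delivered by all correct processes. If one correct process delivers a message for a given sender and label, then all correct processes deliver that message, and no other, for that sender and label.

**Lemma 4.** *In the message-passing model, processes can build an infinite round graph with $\theta=f/(n-f)$. Every correct process eventually holds every vertex, and every block of a correct process becomes public.*

*Proof.* Blocks and vertices are reliably broadcast, labeled by block number or round. Vertices of round one have the root as parent. A process that holds $n-f$ vertices of round $r\ge1$ broadcasts its vertex for round $r+1$, naming exactly $n-f$ of them as parents. Its count $c_j$ is the number of consecutive well-formed blocks it has delivered from $j$.

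A process holds a delivered vertex once it has checked the number of parents and the first property, holds the parents, and has delivered well-formed copies of the counted blocks. The graph consists of the vertices ever held by correct processes. By induction, all correct processes hold each of these and produce a vertex in every round.

Two parent sets of size $n-f$ share at least $n-2f$ vertices, which gives the value of $\theta$. A correct process's block is eventually counted by all new vertices of correct processes. Every vertex after round one has a parent made by a correct process, so the block becomes public one round later. ∎

**Lemma 5.** *In the shared-memory model, processes can build a round graph with $\theta=1-1/n$. In $O(n)$ steps, a process can add a vertex whose round exceeds every round present when it began. A block submitted when the highest round is $r$ is public by round $r+2$.*

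*Proof.* Each process appends its blocks and vertices to its own register. To add a vertex, it reads all registers three times. The first pass finds the highest round $r'$. The round-$r'$ vertices seen in the second pass become the parents. The third pass supplies the counts, ancestors and blocks. The process then writes a vertex of round $r'+1$.

The first vertex written in round $r'$ is a parent of every vertex in round $r'+1$. It has probability at least $1/n$ in each parent distribution, which gives $\theta$. Finally, the maker of a vertex in round $r+2$ or later has seen a vertex written after the submission, so its third pass finds the block. ∎

If an execution builds only finitely many rounds, we append an infinite path with unchanged counts for the analysis. No process holds these extra vertices.

The *spread* of a real function on a round is its maximum minus its minimum. To *average* a function on $V_{r-1}$ is to give each $v\in V_r$ its mean over $P(v)$. The following facts are classical, and the weights go back to Kolmogorov [19].

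**Lemma 6.** *Averaging multiplies spread by at most $\theta$. There are probability vectors $\pi_r$ on $V_r$ such that the $\pi_r$-mean of an averaged function equals the $\pi_{r-1}$-mean of the original.*

*Proof.* The first claim follows from the bound on total variation. For the second, we need
$$\pi_{r-1}(v')=\sum_{v:\,v'\in P(v)}\frac{\pi_r(v)}{|P(v)|}.\tag{3}$$
Choose any distribution on $V_T$ and define the earlier ones by (3). As $T\to\infty$, a diagonal subsequence converges on every round. Its limit satisfies (3). ∎

The weights depend on the future of the execution. They appear only in proofs.

## 5 The Protocol

It would not be enough to agree approximately on piece sizes and then replay the history, since replay can amplify old errors. We therefore average the *results* of execution too, and prove that the averaged results still describe a legal history.

Fix an $L$-Lipschitz market, a sensitivity bound $\Lambda$, and $0<\varepsilon\le1$. Set
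$$\delta=\frac{\varepsilon}{12L\Lambda},\qquad R=\left\lceil\frac{\log(1/\delta)}{\log(1/\theta)}\right\rceil,\qquad \phi(z)=\min\big(1,(3z+2)_+\big).$$
Thus $R$ rounds of averaging multiply spread by at most $\delta\le1/12$. The ramp $\phi$ is zero for $z\le-2/3$ and one for $z\ge-1/3$.

### 5.1 Ledgers

Each vertex has a *ledger* with four kinds of entries:

- the reserves $\mathbf x$;
- a *score* $s_j$ for each process, measuring progress through its blocks;
- a *fill* $q_B$ for each block, the fraction executed so far;
- a cumulative payout $\mathbf u_\tau$ for each trade.

The root's ledger has the initial reserves and zeros elsewhere. Every other vertex starts from its *incoming ledger*, the mean of its parents' ledgers. Most vertices leave it unchanged. A vertex $v$ in round $eR$, for $e\ge1$, is a *checkpoint* of *epoch* $e$, and modifies it as follows.

1. For each block $B=(j,k)$ counted by $v$, let $t_B=\phi(s_j-k)-q_B$. Take the blocks with $t_B>0$ in lexicographic order. Run a piece of size $t_B$ of each of their trades, using (2), and add its final wallet to $\mathbf u_\tau$. Add $t_B$ to $q_B$.
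2. Round each reserve down to a multiple of $\delta/e^2$.
3. Replace each $s_j$ by $\min(c_j(v),\lfloor s_j\rfloor+1)$.

Step 2 serves only to limit the precision carried from one epoch to the next.

A process that holds a checkpoint $v$ with incoming score $s_j\ge k$ confirms each trade $\tau$ of block $(j,k)$, unless it has already done so. It announces $(\mathbf u_\tau(v)-\varepsilon/2)_+$, using the modified ledger.

Ledgers are never sent. Each process computes them from the graph, so even the ledger of a Byzantine process's vertex obeys these rules.

### 5.2 Two Pieces Suffice

Fix a process $j$. Write $\sigma(v)$ for its incoming score at checkpoint $v$. Let $k_e$ be the least value of $\lceil\sigma(v)\rceil$ over the checkpoints of epoch $e$, and let $k_0=0$.

**Lemma 7.** *In epoch $e$, the spread of $\sigma$ is at most $\delta$, and every checkpoint $v$ satisfies*
$$k_{e-1}\le\sigma(v)\le k_e+\delta,\qquad k_e\le c_j(v).$$
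*Moreover, $k_{e-1}\le k_e\le k_{e-1}+1$.*

*Proof.* Averaging and step 3 both preserve $s_j\le c_j$. Hence $k_e\le\lceil\sigma(v)\rceil\le c_j(v)$.

Suppose the scores leaving round $(e-1)R$ lie in $[k_{e-1},k_{e-1}+1]$, as they do for $e=1$. The incoming scores of epoch $e$ lie in the same interval and have spread at most $\delta$. One of them is at most $k_e$, so all are at most $k_e+\delta$. This proves the claims for epoch $e$. Finally,
$$k_e\le\lceil\sigma(v)\rceil\le\min(c_j(v),\lfloor\sigma(v)\rfloor+1)\le k_e+1,$$
which continues the induction. ∎

For $B=(j,k)$, let $e(B)$ be the first epoch with $k_e\ge k$, or infinity if there is none. Call $B$ *active* in epochs $e(B)$ and $e(B)+1$.

**Lemma 8.** *At most $2n$ blocks are active in an epoch, and every checkpoint of that epoch counts them. No other block is executed. For an active block, $t_B\in[0,1]$ and $t_B$ has spread at most $3\delta$. After its second active epoch, its fill is one everywhere.*

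*Proof.* The first claim holds because $k_e$ grows by at most one per epoch and $k_e\le c_j(v)$.

By Lemma 7, $\phi(\sigma(v)-k)$ is zero throughout epoch $e$ if $k>k_e$, and one throughout if $k\le k_{e-1}$. So nothing is executed before $e(B)$. In epoch $e(B)$, the incoming fill is zero and $t_B=\phi(\sigma(v)-k)$, which has spread at most $3\delta$. In the next epoch, $t_B=1-q_B$, where $q_B$ is a convex combination of those values. The fill then becomes one, and $t_B=0$ ever after. ∎

Allowing pieces of size zero, all checkpoints of an epoch therefore run the same list of trades.

**Lemma 9.** *The runs at any two checkpoints of an epoch have reserves, wallets and hop inputs within $3\Lambda\delta$ of each other at every step.*

*Proof.* Suppose each reserve leaving round $(e-1)R$ has spread at most one, as it does at the root. The incoming reserves of epoch $e$ then have spread at most $\delta$. Piece sizes have spread at most $3\delta$, so the sensitivity bound gives the claim. After step 2, each reserve has spread at most $3\Lambda\delta+\delta\le1$, which continues the induction. ∎

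This bound does not depend on $e$.

### 5.3 The Witness

**Lemma 10.** *The protocol is $(2,\varepsilon)$-linearizable.*

*Proof.* We build the witness epoch by epoch. In epoch $e$, let a bar denote the $\pi_{eR}$-mean over checkpoints. The witness goes through the common list of trades. It gives each a piece of size $\bar t_B$, and at each hop it moves the amounts $\bar a$ and $\bar b$. If $\bar t_B=0$, all these amounts are zero and we omit the piece.

*The pieces are $\varepsilon$-rounded.* A hop changes reserves and wallets linearly in $a$ and $b$. So the witness wallet always equals $\bar{\mathbf w}$, and the witness reserves $\mathbf x^*$ change exactly as $\bar{\mathbf x}$ does during step 1. Between checkpoints, mean reserves are preserved by Lemma 6. Only step 2 separates $\mathbf x^*$ from $\bar{\mathbf x}$, and hence
$$\|\mathbf x^*-\bar{\mathbf x}\|\le\sum_{e\ge1}\delta/e^2<2\delta.$$

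Consider one hop. By Lemma 9, $(\mathbf x^*,\bar{\mathbf w},\bar a)$ is within $5\Lambda\delta$ of the corresponding values $(\mathbf x_v,\mathbf w_v,a_v)$ at each checkpoint $v$. Since $5L\Lambda\delta\le\varepsilon/2$,
$$|a_v-I(\mathbf x^*,\bar{\mathbf w})|\le\varepsilon/2,\qquad |F(\mathbf x_v,a_v)-F(\mathbf x^*,\bar a)|\le\varepsilon/2.$$
By (2), the second inequality gives
$$(F(\mathbf x^*,\bar a)-\varepsilon)_+\le b_v\le F(\mathbf x^*,\bar a).$$
Taking means yields the required bounds on $\bar a$ and $\bar b$. Means also preserve the linear conditions that the input lie between zero and the holding, and that it follow a fixed rule exactly.

*Pieces.* A block is executed only in its two active epochs. Its mean fill starts at zero, is preserved by averaging, increases by $\bar t_B$ in each of those epochs, and ends at one. So its sizes sum to one.

*Payout.* Suppose trade $\tau$ of block $(j,k)$ is confirmed at checkpoint $v$ of epoch $e$. Then $\sigma(v)\ge k$, so all scores of that epoch are at least $k-\delta$. The fill therefore leaves epoch $e$ equal to one everywhere, and $\tau$ has no later piece. By Lemma 6, its payout in the witness is the $\pi_{eR}$-mean of $\mathbf u_\tau$.

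Each of the two active epochs adds at most $3\Lambda\delta$ to the spread of each coordinate of $\mathbf u_\tau$. So $\mathbf u_\tau(v)$ is within $6\Lambda\delta\le\varepsilon/2$ of the payout. Since the payout is nonnegative, the announced amounts satisfy both inequalities.

*Order.* Every block with a piece in epoch $e$ or earlier is counted by $v$, by Lemma 7. The confirming process already holds all these blocks. A trade submitted afterward can therefore have pieces only in later epochs. ∎

The amount withheld at confirmation is not lost. After $m$ further rounds, the spread of $\mathbf u_\tau$ is at most $\theta^m\varepsilon/2$. Processes thus obtain lower bounds that converge geometrically to the full payout.

**Lemma 11.** *Suppose $(j,k)$ is public by round $r$, and either $k=1$ or $(j,k-1)$ was confirmed at a checkpoint in round $r$ or earlier. Then every checkpoint of epoch $\lceil r/R\rceil+2$ has incoming score $s_j\ge k$.*

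*Proof.* Let $e=\lceil r/R\rceil$. If $k>1$, then in the epoch that confirmed $(j,k-1)$, all scores were at least $k-1-\delta$. Hence $k_e\ge k-1$, and this also holds for $k=1$. All scores entering epoch $e+1$ are therefore at least $k-1$. Since the block is public, step 3 raises them to at least $k$. Averaging preserves this bound. ∎

**Theorem 1.** *For every $L$-Lipschitz market with sensitivity bound $\Lambda$, and every $0<\varepsilon\le1$, there are deterministic $(2,\varepsilon)$-linearizable protocols with the following properties.*

1. *In the message-passing model with $n>3f$, the protocol is live. If a block is public by round $r$, and its predecessor, if any, was confirmed by round $r$, then it is confirmed before round*
$$r+3\left\lceil\frac{\log(12L\Lambda/\varepsilon)}{\log((n-f)/f)}\right\rceil.$$
2. *In the shared-memory model, the protocol is wait-free. A process confirms its block within $O(n^2\log(12L\Lambda/\varepsilon))$ of its own reads and writes.*

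*Proof.* Lemma 10 gives correctness. Part 1 follows from Lemmas 4 and 11, with induction on block numbers for liveness. For part 2, a process submits its block and adds vertices until it can confirm the block. By Lemmas 5 and 11, it adds at most $3R+2$ vertices, each costing $O(n)$ steps. Here $R=O(n\log(1/\delta))$. ∎

By Lemmas 1–3, the theorem covers every finite network of regular AMMs with bounded supply, Lipschitz rules and bounded blocks. Pools may have any dimension and may charge fees. With fixed rules and routes of bounded length, the latency bound depends on the volume of trade in an epoch, and not on the number of trades.

## 6 Lower Bounds

An exact AMM can solve consensus among any number of processes, given enough supply. Start the pool $xy=1$ at $(1,1)$. A process with input 0 sells one unit of $X$, and a process with input 1 sells one unit of $Y$. These trades take $x=i/j$ to $(i+j)/j$ and $i/(i+j)$, the two branches of the Calkin–Wilf tree, in which each positive rational occurs once [7]. A payout reveals the preceding state, and hence the entire history. Everyone can decide on the input of the first trade.

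We now show that neither of our relaxations suffices alone. Take any regular two-asset AMM with no fee, starting at $(x_0,y_0)$. Let $Q(a)$ be its initial quote for $a$ units of $X$. Fix $a>0$, and take $S$ large enough to fund two such trades. Strict convexity gives
$$\Delta=2Q(a)-Q(2a)>0.$$
Let $\kappa$ be the ratio of the largest to the smallest value of $\partial A/\partial y$ on the box $[x_0,x_0+2a]\times[y_0-Q(2a),y_0]$.

Process 1 may submit a trade $\alpha$, and process 2 a trade $\beta$. Each sells its whole wallet of $a$ units of $X$. There are no other trades. When a process first confirms one of them, for $\hat b$ units of $Y$, it forms the *estimate*
$$\lambda=\frac{Q(a)-\hat b}{\Delta}\ \text{ for }\alpha,\qquad \lambda=1-\frac{Q(a)-\hat b}{\Delta}\ \text{ for }\beta.$$
Put $\rho=(2p\kappa+2)\varepsilon/\Delta$.

**Lemma 12.** *In an execution of a $(p,\varepsilon)$-linearizable protocol, the estimates of correct processes satisfy the following.*

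1. *Any two differ by at most $\rho$.*
2. *All are within $\rho$ of 0 if only $\alpha$ is submitted, and within $\rho$ of 1 if only $\beta$ is submitted.*
3. *If $p=1$, then all are within $\rho$ of 0 or all are within $\rho$ of 1.*

*Proof.* Suppose $m\in\{1,2\}$ trades appear in the witness. Since $A$ never decreases, the state stays in the box, and the total payout is at most $Q(ma)$. There are at most $2p$ hops, and each raises $A$ by at most $\varepsilon\max\partial A/\partial y$. The final reserve of $Y$ thus exceeds $y_0-Q(ma)$ by at most $2p\kappa\varepsilon$. So the total payout lies in
$$[\,Q(ma)-2p\kappa\varepsilon,\ Q(ma)\,].\tag{4}$$

Estimates from the same trade differ by at most $\varepsilon/\Delta$. Estimates from different trades differ by $(Q(2a)-\hat b_\alpha-\hat b_\beta)/\Delta$, which lies in $[0,\rho]$ by (4). This proves part 1. Part 2 follows from (4) with $m=1$.

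For part 3, suppose $\alpha$ comes first. Its payout lies in $[Q(a)-\varepsilon,Q(a)]$. If $\beta$ appears, then by (4) its payout is within $2\kappa\varepsilon$ of $Q(a)-\Delta$. Both kinds of estimate are therefore within $\rho$ of 0. The other case is symmetric. ∎

**Theorem 2.** *For this market, no deterministic live message-passing protocol that tolerates one crash is $(p,0)$-linearizable, for any finite $p$. None is $(1,\varepsilon)$-linearizable for $\varepsilon<\Delta/(4\kappa+4)$.*

*Proof.* Fischer, Lynch and Paterson [13] show that no deterministic asynchronous protocol can always decide a common bit despite one crash, if each bit is decided in some execution.

Let both trades be submitted at the start. Each process decides 0 if its estimate is below $1/2$, and 1 otherwise. At least one submitter is correct, so every correct process decides. Decisions agree by part 1 of Lemma 12 when $\varepsilon=0$, and by part 3 when $p=1$ and $\rho<1/2$. This includes processes that later crash, since every finite prefix extends to a failure-free execution. By part 2, crashing one or the other submitter before it acts produces both bits. This is a contradiction. ∎

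To measure the latency of an arbitrary protocol, we use *round schedules*. Processes send their initial messages in round zero. In each later round, each process *hears* some set of at least $n-f$ processes: it receives all outstanding messages they sent it in earlier rounds, and then responds. The protocol has *latency $T$* if a trade submitted at the start, by a process that everyone hears in round one, is always confirmed by everyone by the end of round $T$.

The next proof adapts the chain argument for approximate agreement [12].

**Theorem 3.** *For this market and $\varepsilon>0$, a deterministic $(p,\varepsilon)$-linearizable protocol with latency $T$ satisfies*
$$T\ge\frac{\log(1/(3\rho))}{\log(2\lceil n/f\rceil+1)}.$$

*Proof.* Divide the processes into $g=\lceil n/f\rceil$ groups of size at most $f$, separating processes 1 and 2. A configuration lists every process's local history. Two configurations are *adjacent* if they differ only within one group. Begin with a path of two edges through the initial configurations in which $\alpha$ alone, both trades, and $\beta$ alone are submitted.

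Suppose $C$ and $C'$ differ only within group $G$. We join their successors in which everyone hears everyone by a path of $2g+1$ edges. Starting from $C$, change the groups one at a time so that they hear exactly the processes outside $G$. Next replace $C$ by $C'$, which affects only $G$. Then restore the groups one at a time.

After $T$ rounds, we have a path with $E=2(2g+1)^T$ edges. In round one, the first initial edge silences only process 2's group, and the second only process 1's. So in each of these executions, everyone hears some submitter in round one. Every process therefore has an estimate by round $T$.

Extend each execution by delivering all messages, so that Lemma 12 applies. Adjacent configurations share a process's history, and hence an estimate. Estimates within one configuration differ by at most $\rho$, and those at the two ends are within $\rho$ of 0 and 1. Thus $1\le(E+1)\rho\le3(2g+1)^T\rho$. ∎

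When faults are crashes, a vertex can simply be sent together with its ancestors and blocks. Each round of our graph is then one round of a schedule, and our protocol has latency at most $3R+2$. For $n>3f$, we have $2\lceil n/f\rceil+1\le((n-f)/f)^4$. So Theorems 1 and 3 match up to an absolute constant as $\varepsilon\to0$ with the other parameters fixed. Byzantine faults need the same number of graph rounds, each carried out by reliable broadcast.

## 7 Discontinuous Contracts

Continuity lets nearby ledgers merge into one history. Without it, we can still keep the histories apart and pay their average. For an AMM, this resembles parallel composition [11]: scaled copies of the pool each take a fixed share of every trade, although they may see different orders.

Here a *contract* is any deterministic machine that processes whole trades in sequence and gives each a payout with coordinates in $[0,S]$. Blocks may have any finite size.

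**Theorem 4.** *For every contract and $0<\varepsilon\le1$, there is a deterministic live message-passing protocol, for $n>3f$, with the following guarantee. Each execution has a probability distribution on exact sequential executions, all satisfying Order, such that every confirmation by a correct process satisfies $\mathbb E\mathbf u-\varepsilon\le\hat{\mathbf u}\le\mathbb E\mathbf u$. A block that is public by round $r$ is confirmed by round $r+2+\lceil\log_2(2S/\varepsilon)\rceil$.*

*Proof.* Use the graph of Lemma 4, where $\theta<1/2$. A vertex *certifies* a block if more than $f$ of its parents count it. Every parent set in that round meets those parents. So every vertex of that round counts the block, and every later vertex certifies it.

A path from the root lists blocks in the order in which its vertices first certify them, breaking ties lexicographically. This defines a sequential execution. Give a path $v_0,\ldots,v_r$ the probability
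$$\pi_r(v_r)\prod_{i=1}^r|P(v_i)|^{-1}.$$
By (3), these probabilities are consistent and define a distribution on infinite paths.

Suppose a process holds a vertex of round $r'$ that certifies the block of trade $\tau$. On every path, the payout of $\tau$ is determined by round $r'+1$. For $v$ in that round or later, let $\mathbf g(v)$ be the expected payout on a path obtained by walking back from $v$ through uniformly chosen parents. A process holding $v$ can compute this value deterministically.

The $\pi$-mean of $\mathbf g$ is $\mathbb E\mathbf u$, and after round $r'+1$ the function $\mathbf g$ is simply averaged. After $\lceil\log_2(2S/\varepsilon)\rceil$ more rounds, each coordinate has spread at most $\varepsilon/2$. The process then confirms $(\mathbf g(v)-\varepsilon/2)_+$ at a vertex $v$ that it holds.

Any block listed on any path by round $r'+1$ is counted by $v$, which gives Order. Finally, a block public by round $r$ is certified throughout round $r+1$. ∎

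This is a statement about communication only. Direct evaluation of $\mathbf g$ takes time exponential in the length of the history.

## 8 Related Work

Engel and Herlihy [11] define sequential and parallel composition of AMMs, assuming atomic transactions. They name synchronization among the problems left for future work.

Guerraoui et al. [15] prove that single-owner asset transfer has consensus number one in Herlihy's hierarchy [16]. Alpos et al. [3] show that richer token contracts can require more. *FastPay* [4] processes payments without consensus, and *Sui* [5] combines such a path with consensus for shared objects. *Stingray* [23] extends the consensus-free path to bounded counters and uncontended multi-owner transactions, falling back on consensus to resolve conflicts. Theorem 1 handles contended, noncommuting trades and has no fallback.

Several market designs reduce the role of ordering. *SPEEDEX* [21] makes the trades within an agreed block commute. *FirstSwap* [9] studies approving trades ahead of consensus. Aanes et al. [1] support cross-chain routes by quoting the worst price over all resolutions of outstanding locks, while each pool still processes an ordered sequence of operations. We know of no earlier deterministic asynchronous protocol that runs an AMM to arbitrary accuracy under contention.

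Approximate agreement is due to Dolev et al. [10], and Abraham et al. [2] achieve it for $n>3f$. Freitas et al. [14] use approximately agreed weights on processes' contributions to build a common coin, an idea close to our fractional fills. Asynchronous agreement within the convex hull of correct $d$-dimensional inputs requires $n>(d+2)f$ [20]. That bound does not apply here, because faulty processes cannot supply arbitrary ledgers.

Our round graph follows *DAG-Rider* [18], which uses a random coin to extract a total order. Section 7 can be read as replacing such a coin by an expectation. Analyzing local updates through a weighted mean that no process knows is a technique from distributed optimization [24]. The new step in Lemma 10 is that this mean is itself a legal sequential execution.

Letting an operation take effect at several points is related to interval-linearizability [8]. Intermediate value linearizability [22] lets a query return a value between the results of two linearizations. Our condition constrains all payouts jointly, which is what keeps the pools solvent.

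## 9 Conclusions

For Lipschitz markets with divisible assets, approximate agreement can replace consensus once trades may be split in two and rounded. This is a result about what deterministic asynchronous systems can do. Randomized consensus takes a constant expected number of rounds [18], and we do not claim to be faster.

Our latency bound includes the sensitivity of a batch of trades, which can be large. We do not know whether that term is necessary. We have also treated amounts as real numbers, and we have not limited front-running.

The most interesting extension is to pools kept by different committees. Can a trade cross several of them atomically, without consensus anywhere, while involving only the committees on its route?
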